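# THE EXACT PARAMETER RANGE FOR COMPUTABLE LINEAR CONVERGENCE OF THE SYMMETRIC ADMM ON NONCONVEX PIECEWISE LINEAR-QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric alternating direction method of multipliers (ADMM) has two dual step sizes $\alpha,\theta$ and a penalty $\beta$. Jia, Gao, Cai and Han proved that, under an error bound, its bounded runs converge R-linearly when one component of the objective is convex and the other is smooth. We determine when the constants in this result can be computed. Both components are taken to be piecewise linear-quadratic, and the gradient of the smooth one has Lipschitz constant less than $L$. The parameters lie in the range of Jia et al., with $\alpha+\theta<2$, and all data are real algebraic numbers. We prove that the constants are computable from the problem and the starting point if and only if $\alpha\le -L/\beta$ and $\theta\le1$. In that case every bounded run is eventually its limit plus finitely many geometric sequences, so it terminates or converges Q-linearly. In every other case, including the classical ADMM, there is one problem with exactly two KKT points on which all runs converge R-linearly, but it is undecidable which point is the limit. On this problem, the number of iterations needed to approach the limit has no computable bound.

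## 1. Introduction

This paper concerns the separable problem

$$\min\ f(x)+g(y)\qquad\text{s.t.}\quad x-y=0, \tag{1}$$

where $f$ is proper, closed and convex, and $g$ is a possibly nonconvex function with $L$-Lipschitz gradient. A constraint $Ax-y=\mathrm{const}$, with $A$ of full column rank, takes this form after a change of variables. With

$$L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,x-y\rangle+\tfrac\beta2\|x-y\|^2,$$

the symmetric ADMM generates $w^k=(x^k,y^k,\lambda^k)$ by

$$\begin{aligned}
x^{k+1}&=\arg\min_x L_\beta(x,y^k,\lambda^k),&\lambda^{k+\frac12}&=\lambda^k-\alpha\beta(x^{k+1}-y^k),\\
y^{k+1}&=\arg\min_y L_\beta(x^{k+1},y,\lambda^{k+\frac12}),&\lambda^{k+1}&=\lambda^{k+\frac12}-\theta\beta(x^{k+1}-y^{k+1}).
\end{aligned}\tag{2}$$

We call such a sequence a *run*. The classical ADMM is the case $(\alpha,\theta)=(0,1)$.

For convex problems, admissible step sizes were found in [9, 10]. For nonconvex problems, [6] treated $\alpha=0$ with $\theta\in(0,2)$, [20] treated $\theta=1$ with $\alpha\in(-1,1)$, and [19] gave tight penalty bounds for the relaxed ADMM. Jia, Gao, Cai and Han [11] obtained a two-dimensional domain of step sizes. Under an error bound and a separation condition on critical values, they showed that each bounded run converges to a KKT point $w^\infty$ and satisfies

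$$\|w^k-w^\infty\|\le Mq^k\quad\text{for all }k\ge0,\qquad\text{with some }M>0,\ q\in(0,1). \tag{3}$$

As in the work of Luo and Tseng [13], the linear phase begins at an index that the proof does not estimate. No bound can be uniform in the starting point, since a run may start close to a saddle. One might still expect a bound in terms of the number of digits of the starting point and the data.

We decide exactly when any computable bound exists for piecewise linear-quadratic problems, a standard class on which the hypotheses of [11] hold. Let the parameters satisfy the conditions of [11] and $\alpha+\theta<2$. Let $\nabla g$ have Lipschitz constant less than $L$, and let all data be real algebraic. There are two cases.

- If $\alpha>-L/\beta$ or $\theta>1$, no algorithm computes valid constants in (3), or even approximates $w^\infty$. This already happens for one fixed problem with two KKT points (Theorem 3.4 and Corollary 3.5).
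- If $\alpha\le-L/\beta$ and $\theta\le1$, then (3) improves, for every bounded run and all large $k$, to an identity $w^k=w^\infty+\sum_{i=1}^Jr_i^k\bar w_i$. All its terms are computable, and no nondegeneracy condition is needed (Theorems 4.3 and 4.4).

Earlier descriptions of the final phase of ADMM include identification results for convex problems, with nondegeneracy [12] and without it [3]. On the negative side, computing a KKT point of a quadratic program is CLS-complete [5], following the analogous result for gradient descent [4]. Those problems are still solvable by algorithms. Failure of effective convergence for block Gauss–Seidel methods on computable functions is studied in [2]. None of these works addresses the constants in (3).

Our proofs borrow several ideas. Piecewise linear recurrences can simulate Turing machines [17], and their stability is undecidable [1]. Symmetric neural networks, which have a Lyapunov function, are universal when driven by an external clock [18]. That is the closest precedent for Section 3, where the iteration must generate its own clock while it converges. The clock is built from roots of unity, like the heavy-ball cycles of [7]. Section 4 applies the argument of [13] to rescaled runs, using a family of Lyapunov functions suggested by the multipliers of Zames and Falb [21].

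Section 2 fixes the setting. Section 3 proves the lower bound, and Section 4 proves the matching positive result. Section 5 concludes.

## 2. Preliminaries

We write $\sigma=\alpha+\theta$, $\ell=L/\beta$, $\rho=(1-\theta)/(1+\alpha)$ and $\Delta z^k=z^k-z^{k-1}$. The componentwise positive part of $z$ is $z_+$. A function is called *homogeneous* if it is positively homogeneous of degree two.

**Definition 2.1.** A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. The class $\mathcal P_L$ consists of the problems (1) in which $f$ is proper, convex and PLQ, and $g$ is a $C^1$ PLQ function with $\operatorname{Lip}\nabla g<L$.

Proper convex PLQ functions have piecewise affine proximal maps. Their partial minima, when proper, are again PLQ [16, 11.32 and 12.30].

An object is *algebraic* if it is described by finitely many real algebraic numbers. Algorithms receive such descriptions exactly. By Tarski's theorem on real closed fields, a PLQ function or piecewise affine map defined from algebraic data by a first-order formula has an algebraic description, which can be found by enumeration.

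**Assumption 2.2.** We have $0<\theta<2$, $0<\sigma<2$, $\Delta_0:=1+\alpha-|\theta-1|>0$, and

$$\frac12-\frac{\alpha\theta}{\sigma}-\frac\ell2>\frac{6\alpha^2(\theta-1)^2+3\sigma^2\ell^2}{\sigma\Delta_0^2}. \tag{4}$$

This assumption is in force throughout. It consists of the parameter domain and Assumption 3.1 of [11], together with $\sigma<2$. The last condition is natural: if $f$ is the indicator of $\{0\}$ and $g=0$, then $y^{k+1}=(1-\sigma)y^k$ for $k\ge1$.

**Lemma 2.3.** *We have $1+\alpha\theta>0$, $\ \alpha\theta+\ell^2<\sigma$ and $\ \ell<1-\sigma/2$.*

*Proof.* Note that $\Delta_0=\min\{\sigma,2+\alpha-\theta\}$. If $\alpha<0$, then $\theta<2+\alpha$ gives $1+\alpha\theta>(1+\alpha)^2$. The first claim is clear if $\alpha\ge0$. The second follows from (4) and $\Delta_0\le\sigma$.

At $\ell=\ell_0:=1-\sigma/2$, the left side of (4) equals

$$\frac{(\alpha-\theta)^2}{4\sigma}=\frac{\big(2\alpha(1-\theta)-\sigma\ell_0\big)^2}{\sigma(2+\alpha-\theta)^2}.$$

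Since $(2u-v)^2\le6u^2+3v^2$, inequality (4) fails at $\ell_0$. It therefore fails for all $\ell\ge\ell_0$. ∎

Dividing $f$, $g$ and $\lambda$ by $\beta$, **we take $\beta=1$ and $L=\ell$ in all proofs.** We use the following known result.

**Lemma 2.4** ([11, Lemma 3.6 and Theorem 4.4]). *Consider a problem in $\mathcal P_L$.*

*(i) There are $c_1,c_2\ge0$ and $\delta>0$, depending only on the parameters, such that $\mathcal F_k=L_\beta(w^k)+c_1\|\Delta\lambda^k\|^2+c_2\|\Delta y^k\|^2$ satisfies*

$$\mathcal F_{k+1}\le\mathcal F_k-\delta\big(\|\Delta y^{k+1}\|^2+\|\Delta\lambda^{k+1}\|^2\big),\qquad k\ge1.$$

*(ii) Every bounded run converges R-linearly to a KKT point.*

The two extra hypotheses of [11] hold in $\mathcal P_L$. The KKT residual is piecewise affine, so the error bound follows from [15]. The KKT set is a finite union of polyhedra. The objective is constant on each of them, because its values at KKT points $x,x'$ differ by at most $\frac L2\|x-x'\|^2$. Hence the critical values are separated. For $\theta=1$ the constants printed in [11] degenerate. In that case $\lambda^k=-\nabla g(y^k)$, and (i) follows from [11, (22)] with $c_1=c_2=0$.

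We next eliminate the multiplier. The optimality condition for $y^k$ gives

$$\lambda^k=-\nabla g(y^k)+(1-\theta)(x^k-y^k) \tag{5}$$

for $k\ge1$. Put $s^k=y^k+\lambda^k$. From any index at which (5) holds, the scheme (2) is equivalent to

$$s^k=\theta y^k-\nabla g(y^k)+(1-\theta)x^k, \tag{6}$$

$$y^{k+1}+\nabla g(y^{k+1})-(1+\alpha)x^{k+1}=(1-\sigma)y^k+\nabla g(y^k)-(1-\theta)x^k, \tag{7}$$

$$x^{k+1}=\operatorname{Prox}_f(s^k). \tag{8}$$

Since $\ell<1$, equation (7) determines $y^{k+1}$. Thus every solution of (6)–(8), completed by (5), is a run.

## 3. The lower bound for the symmetric ADMM

In this section the parameters are algebraic, and $\alpha>-\ell$ or $\theta>1$. All free choices below are made among algebraic numbers.

The variable will be $x=(x_{\rm c},x_{\rm d},\tau)$. The block $x_{\rm c}$ is a clock that spirals into the origin. The block $x_{\rm d}$ simulates a counter machine on a shrinking scale. The scalar $\tau$ is a direction of negative curvature, which is excited only if the machine halts.

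For $\kappa\in(-\ell,0)$, define

$$a=1-\frac{\sigma}{1+\kappa},\qquad b=\frac{1+\alpha\theta-\sigma\kappa}{1+\kappa},\qquad c=\frac{(1-\alpha)(1-\theta)}{1+\kappa},$$

$$d=c-ab=\frac{\sigma(\alpha-\kappa)(\theta-\kappa)}{(1+\kappa)^2}.$$

Fix $\kappa$ so that $a\ne0$, and so that $\kappa<\alpha$ if $\alpha>-\ell$. Lemma 2.3 gives $|a|<1$ and $b>0$. Also $b-c=(1-a)(1-\kappa)$. One of three cases holds:

$$\text{(A) } d>0,\ c>0;\qquad\text{(B) } d>0,\ c\le0;\qquad\text{(C) } d<0,\ c<0.$$

Cases (A) and (B) correspond to $\alpha>-\ell$, and case (C) to $\alpha\le-\ell$, $\theta>1$. In case (B), $ab=c-d<0$, so $a<0$.

On coordinates where $\nabla g(y)=\kappa y$, any sequence $\{\xi_k\}$ gives a solution of (6)–(7):

$$x^k=\xi_{k+1}-a\xi_k,\qquad y^k=\frac{(1+\alpha)\xi_{k+1}-(1-\theta)\xi_k}{1+\kappa},\qquad s^k=b\xi_{k+1}-c\xi_k. \tag{9}$$

For $\xi_k=\zeta^k$ this gives $s^k=H(\zeta)x^{k+1}$, where

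$$H(\zeta)=\frac{b\zeta-c}{\zeta(\zeta-a)}=\frac{c/a}{\zeta}-\frac{d/a}{\zeta-a},\qquad H(1)=1-\kappa,\qquad H'(1)=\frac{\alpha\theta+\kappa^2}{\sigma}-1<0. \tag{10}$$

A counter machine has finitely many states and finitely many nonnegative integer counters. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. There is a machine for which halting, with $n$ in the first counter and zero in the others, is undecidable [14]. Fix one whose initial state is not the halting state, and let the halting state loop. Let $\operatorname{time}(n)\in\{1,2,\dots,\infty\}$ be its halting time.

Encode a configuration by the vector $u\in\mathbb R^{p_1}$ of state indicators and counters. If state $i$ tests counter $C$, then $(u_i-u_C)_+$ is $1$ when the machine is in state $i$ with $C=0$, and is $0$ otherwise. The next configuration is linear in these numbers and in $u=u_+$. So the configurations satisfy

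$$u^{(i+1)}=W_2\big(W_1u^{(i)}\big)_+$$

for fixed integer matrices $W_1\in\mathbb R^{p_2\times p_1}$ and $W_2\in\mathbb R^{p_1\times p_2}$. Put $p=p_1+p_2$. For $z\in\mathbb R^{p_1}\times\mathbb R^{p_2}$, let $z_{\rm h}$ be the coordinate of the halting state in the first block.

For a matrix $V$ with $\|V\|\le1$, Halmos' dilation [8]

$$R=\begin{pmatrix}(I-V^TV)^{1/2}&V^T\\ V&-(I-VV^T)^{1/2}\end{pmatrix}$$

is symmetric and orthogonal. Hence $(I+R)/2$ is an orthogonal projector with off-diagonal blocks $V/2$ and $V^T/2$. Fix a small $\varepsilon>0$, and define an 8-periodic sequence of projections on $\mathbb R^p$ as follows.

- $\Pi_0$ and $\Pi_4$ are these projectors for $V=\varepsilon W_1$ and $V=\varepsilon W_2^T$.
- $\Pi_2$ and $\Pi_6$ are the projections onto $\{0\}\times\mathbb R^{p_2}_+$ and $\mathbb R^{p_1}\times\{0\}$.
- $\Pi_k=I$ for odd $k$.

For $\mu\neq0$, consider the recurrence

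$$\xi_{k+1}=\mu\,\Pi_k\xi_k. \tag{11}$$

If $\xi_0=(u^{(0)},0)$, then $\xi_{8i}=(\mu^8\varepsilon^2/4)^i(u^{(i)},0)$. In (9), the vector $x^{8i-1}=(1-a/\mu)\xi_{8i}$ is therefore a nonzero multiple of $(u^{(i)},0)$, provided $\mu\ne a$.

The first lemma realizes (11) by a periodically changing convex function.

**Lemma 3.1.** *There are arbitrarily small $\mu\neq0$ with the following property. For some $G_{\rm d}>1-\kappa$ and some 8-periodic sequence of convex PLQ functions $f_j\ge0$ with $f_j(0)=0$, every solution of (11) satisfies, in the notation (9),*

$$s^k-G_{\rm d}\,x^{k+1}\in\partial f_{k+1}(x^{k+1}).$$

*Moreover, $f_7(z)$ is a multiple of $z_{\rm h}^2$ plus a function of the other coordinates.*

*Proof.* One of $\Pi_k,\Pi_{k+1}$ is the identity. In a suitable orthonormal basis, the other acts on each coordinate as the identity, as zero, or as the positive part. For $\Pi_2$ and $\Pi_6$ we use the standard basis.

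Consider one coordinate. There $\xi_{k+1}=\mu_1\xi_k$ and $\xi_{k+2}=\mu_2\xi_{k+1}$, where $\mu_1,\mu_2\in\{0,\mu\}$ depend only on the signs of $\xi_k$ and $\xi_{k+1}$, respectively.

If $c\ne0$, take $\mu$ small with the sign of $ac$. The sign of $s^k=(b\mu_1-c)\xi_k$ then determines that of $\xi_k$, and

$$x^{k+1}=t\,s^k,\qquad t=\frac{\mu_1(\mu_2-a)}{b\mu_1-c}.$$

This slope is zero if $\mu_1=0$, and is small and positive otherwise.

If $c=0$, we are in case (B). Then $s^k=b\xi_{k+1}$, and $x^{k+1}=ts^k$ with $t=(\mu_2-a)/b$. For small $\mu$ this slope lies strictly between $0$ and $(1-a)/b=1/(1-\kappa)$.

In both cases $s^k\mapsto x^{k+1}$ is given, in each coordinate, by slopes $t_\pm\in[0,1/(1-\kappa))$ on the two half-lines. Choose $G_{\rm d}>1-\kappa$ so that all slopes are at most $1/G_{\rm d}$. Let $f_{k+1}$ be the sum over coordinates of the functions equal to $\frac12(1/t_\pm-G_{\rm d})z^2$ for $\pm z>0$ and to $0$ at $z=0$, where $1/0=+\infty$. The inclusion follows. For $k=6$ and the coordinate $z_{\rm h}$ we have $\mu_1=\mu_2=\mu$, so $t_+=t_->0$. ∎

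The second lemma constructs the clock.

**Lemma 3.2.** *There are $r\in(0,1)$, a multiple $N$ of $8$, a diagonal $6\times6$ matrix $D_{\rm c}$, a homogeneous $C^1$ PLQ function $g_{\rm c}$ on $\mathbb R^6$, and $N$-periodic sequences $e_k,\nu_k\in\mathbb R^6$ such that:*

*(i) $\operatorname{Lip}\nabla g_{\rm c}<\ell+\kappa$, the diagonal entries of $D_{\rm c}$ exceed $1-\kappa+\operatorname{Lip}\nabla g_{\rm c}$, and $g_{\rm c}=0$ in cases (A) and (B);*

*(ii) the last coordinate of $e_j$ is $1$, $\langle\nu_j,e_j\rangle=0$, and $\langle\nu_j,e_i\rangle<0$ for $i\not\equiv j \pmod N$;*

*(iii) $x^k=r^ke_k$ and $s^k=r^{k+1}(D_{\rm c}e_{k+1}+\nu_{k+1})$, with suitable $y^k$, solve (6)–(7) for the function $\frac\kappa2\|\cdot\|^2+g_{\rm c}$.*

*Proof.* Identify $\mathbb R^6$ with $\mathbb C\times\mathbb C\times\mathbb R\times\mathbb R$. Put $\omega=2\pi/N$ and

$$(\zeta_1,\zeta_2,\zeta_3,\zeta_4)=(re^{\mathrm i\omega},-re^{\mathrm i\omega},-r,r).$$

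We seek sequences whose $j$th components are

$$x^k_j=X_j\zeta_j^k,\qquad y^k_j=Y_j\zeta_j^k,\qquad \nabla_jg_{\rm c}(y^k)=Z_j\zeta_j^k,\qquad s^k_j=S_j\zeta_j^{k+1}.$$

With the index omitted, (6)–(7) become

$$\begin{aligned}\zeta S&=(\theta-\kappa)Y-Z+(1-\theta)X,\\ (1+\alpha)(\zeta-\rho)X&=(1+\kappa)(\zeta-a)Y+(\zeta-1)Z.\end{aligned} \tag{12}$$

If $Z=0$ and $\zeta\ne a$, then $X$ is arbitrary and $S=H(\zeta)X$. We always take $Z_3=Z_4=0$ and $X_4=1$.

For a number $G>1-\kappa$ to be chosen, put $A_j=\overline{X_j}(S_j-GX_j)$ for $j\le3$. We first arrange that, for large $N$,

$$A_1+A_2\ne0,\qquad|\arg(A_1+A_2)|<\omega/2. \tag{13}$$

*Case (A).* Here $\max\{0,a\}<c/b<1$ and $H(c/b)=0$. By (10), $H$ attains its maximum over $[c/b,1]$ at an interior point $r$, with $H'(r)=0$ and $H(r)>1-\kappa$. Choose $G<H(r)$, $g_{\rm c}=0$ and $X_1=1$, and let the second and third components vanish. Then $A_1+A_2=H(r)-G+O(\omega^2)$, which gives (13).

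*Case (B).* By (10), $H'<0$ away from the poles, and $H(\zeta)\to+\infty$ as $\zeta\downarrow a$. For $r$ slightly smaller than $|a|$, we can therefore choose $G$ with $1-\kappa<G<H(\pm r)$. Take $g_{\rm c}=0$, $X_1=\sqrt{-H'(-r)}$ and $X_2=\sqrt{-H'(r)}$. The function

$$A_1+A_2=X_1^2\big(H(re^{\mathrm i\omega})-G\big)+X_2^2\big(H(-re^{\mathrm i\omega})-G\big)$$

of $\omega$ is positive at $0$ and has zero derivative there. This gives (13).

*Case (C).* The function $H$ is unbounded above on $(-1,0)$: near $0$ if $a>0$, and near $a$ if $a<0$. For real $\zeta\notin\{0,\rho\}$, equations (12) define a real linear map $(Y,Z)\mapsto(X,S)$ with determinant

$$J(\zeta)=-\frac{(1+\theta)\zeta-1+\alpha}{(1+\alpha)\zeta(\zeta-\rho)}.$$

Thus $\operatorname{Im}(\overline XS)=J(\zeta)\operatorname{Im}(\overline YZ)$. The rational function $J$ is not even, because $\zeta J(\zeta)$ has a nonzero limit at infinity. So we can choose $r\in(0,1)$ and $G$ with

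$$H(-r)>G>1-\kappa,\qquad J(r)\ne J(-r),\qquad\pm r\notin\{a,\rho\}.$$

The $C^1$ PLQ function

$$\Omega(u,v,z)=\frac18\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,(z+\epsilon u+\epsilon'v)\,|z+\epsilon u+\epsilon'v|$$

equals $\operatorname{sign}(z)uv$ when $|z|>|u|+|v|$. For $\gamma>0$, let

$$g_{\rm c}(y)=\gamma\,\Omega(\operatorname{Re}y_1,\operatorname{Re}y_2,y_3)+\gamma\,\Omega(\operatorname{Im}y_1,\operatorname{Im}y_2,y_3).$$

If $Y_3>|Y_1|+|Y_2|$, then $\nabla g_{\rm c}(y^k)$ has the required form, with $Z_1=\gamma Y_2$ and $Z_2=\gamma Y_1$.

Take $Y_1=\mathrm it$ with $t$ real and $Y_2=1$, and define $X_1,X_2,S_1,S_2$ by (12). At $\omega=0$,

$$\operatorname{Im}(A_1+A_2)=\gamma t\,\big(J(-r)-J(r)\big).$$

At $\omega=\gamma=t=0$ we have $A_1+A_2=(H(-r)-G)X_2^2>0$.

Fix small $\gamma,t_0>0$ with $\operatorname{Lip}\nabla g_{\rm c}<\min\{\ell+\kappa,\,G-1+\kappa\}$. For large $N$, the real part of $A_1+A_2$ is positive for all $|t|\le t_0$, and its imaginary part has opposite signs at $t=\pm t_0$. That imaginary part is a polynomial in $t$ with algebraic coefficients. At one of its roots, (13) holds.

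*Completion.* Fix such an $N$, divisible by $8$. Let $D_{\rm c}$ equal $G$ on the first three components and $G_4$ on the last. Define $e_k$ and $\nu_k$ by (iii). They are $N$-periodic, and

$$\langle\nu_k,e_{k+l}\rangle=\Gamma(l)+H(r)-G_4,\qquad\Gamma(l)=\operatorname{Re}\big[(A_1+(-1)^lA_2)e^{-\mathrm il\omega}\big]+(-1)^lA_3.$$

By (13), $\Gamma(l)<\Gamma(0)$ for even $l\not\equiv0 \pmod N$. In case (A) the same holds for odd $l$, since $A_2=A_3=0$.

In cases (B) and (C), $A_3=(H(-r)-G)X_3^2$. Taking $|X_3|$ large gives $\Gamma(l)<\Gamma(0)$ for odd $l$. In case (C), a suitable sign of $X_3$ also gives $Y_3>|Y_1|+|Y_2|$.

Finally set $G_4=H(r)+\Gamma(0)$, which yields (ii). We have $G_4>G$ in case (A) because $H(r)>G$, and in the other cases when $|X_3|$ is large. This gives (i). ∎

We now combine the phases into one function. Take $\mu$ in Lemma 3.1 with $|\mu|<\min\{r,|a|\}$. For $j=1,\dots,N$, define $h_j(z,\tau)=f_j(z)$ on the set

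$$\{\tau\ge|z_{\rm h}|\}\ \text{ if }j\equiv7\pmod 8,\qquad\{\tau\ge0\}\ \text{ otherwise},$$

and $h_j=+\infty$ elsewhere. Writing $v=(x_{\rm d},\tau)$, put

$$h(x_{\rm c},v)=\min\Big\{\sum_{j=1}^Nh_j(v_j):\ x_{\rm c}=\sum_j\varrho_je_j,\ \ v=\sum_jv_j+(0,\tau_0),\ \ \|v_j\|_\infty\le\varrho_j,\ \ \tau_0\ge0\Big\}.$$

Let $F$ equal $h$ where both $\tau$ and the last coordinate of $x_{\rm c}$ are at most $1$, and $+\infty$ elsewhere. With $D'=\operatorname{diag}(G_{\rm d}I,1)$ and $D=\operatorname{diag}(D_{\rm c},D')$, define

$$f(x)=\tfrac12\langle x,(D-I)x\rangle+F(x),\qquad g(y)=\tfrac\kappa2\|y\|^2+g_{\rm c}(y_{\rm c}). \tag{14}$$

This is an algebraic problem in $\mathcal P_\ell$. The domain of $f$ is compact, since on it $\sum_j\varrho_j\le1$ and $0\le\tau\le1$. Also $F\ge0$, and $F(0,0,\tau)=0$ for $\tau\in[0,1]$.

**Lemma 3.3.** *There is $\eta\in(0,1]$ such that, for all $j$, all $0<\varrho\le1$ and all $s'$ with $\|s'\|\le\eta\varrho$,*

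$$\operatorname{Prox}_f\big(\varrho(D_{\rm c}e_j+\nu_j),\,s'\big)=(\varrho e_j,v),$$

*where $v$ minimizes $h_j(v)+\frac12\langle v,D'v\rangle-\langle s',v\rangle$.*

*Proof.* Put $\nu'=s'-D'v\in\partial h_j(v)$. Since $\langle\nu',v\rangle\ge h_j(v)\ge0$ and $D'\succeq I$, we have $\|v\|\le\|s'\|\le\varrho$. Hence $F(\varrho e_j,v)\le h_j(v)$. For small $\eta$, Lemma 3.2(ii) also gives

$$\|\nu'\|_1\le-\varrho\langle\nu_j,e_i\rangle\qquad(i\ne j).$$

Take any decomposition of a point $(\tilde x_{\rm c},\tilde v)$ as in the definition of $h$. The $h_i$ are nonnegative and nonincreasing in $\tau$, so

$$\begin{aligned}\sum_ih_i(v_i)&\ge h_j\big(v_j+(0,\tau_0)\big)\ge h_j(v)+\langle\nu',\tilde v-v\rangle-\sum_{i\ne j}\langle\nu',v_i\rangle\\&\ge h_j(v)+\langle\nu',\tilde v-v\rangle+\langle\varrho\nu_j,\tilde x_{\rm c}-\varrho e_j\rangle.\end{aligned}$$

Therefore $(\varrho\nu_j,\nu')\in\partial F(\varrho e_j,v)$. This is the optimality condition of the proximal problem. ∎

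These three lemmas give the lower bound.

**Theorem 3.4.** *Let $\alpha,\theta,\beta,L$ be algebraic and satisfy Assumption 2.2, with $\alpha>-L/\beta$ or $\theta>1$. There are an algebraic problem in $\mathcal P_L$ and algebraic vectors $w',w''$ with the following properties.*

*(i) The problem has exactly two KKT points, $0$ and $w^*=(x^*,x^*,\lambda^*)$. Here $x^*$ is the global minimizer and $\|x^*\|=1$. Every run converges R-linearly to one of the two points.*

*(ii) The run from $w'+w''/(n+1)$ converges to $w^*$ if $\operatorname{time}(n)<\infty$, and to $0$ otherwise.*

*(iii) This run satisfies $\|x^k-x^*\|\ge1$ for all $k<8\operatorname{time}(n)-1$.*

*If $\alpha>-L/\beta$, then $g$ is a negative multiple of $\|y\|^2$.*

*Proof.* We use the problem (14) and $x^*=(0,0,1)$.

(i) At a KKT point, $-(D-I+\kappa I)x-\nabla g_{\rm c}(x)\in\partial F(x)$. Put $x'=(x_{\rm c},x_{\rm d},0)$. The subgradient inequality at the comparison point $(0,0,\tau)$ gives

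$$\big\langle(D-I+\kappa I)x'+\nabla g_{\rm c}(x'),\,x'\big\rangle\le0.$$

Lemma 3.2(i) and $G_{\rm d}>1-\kappa$ force $x'=0$. Comparison with $x^*$ then gives $\kappa\tau(1-\tau)\ge0$, so $\tau\in\{0,1\}$. Both points satisfy the inclusion, and their objective values are $0$ and $\kappa/2<0$.

In any run, $\{x^k\}$ is bounded. By (7), $z^k=y^k+\nabla g(y^k)$ satisfies

$$z^{k+1}=z^k-\sigma(I+\nabla g)^{-1}(z^k)+O(1).$$

The map $I-\sigma(I+\nabla g)^{-1}$ is continuous and piecewise linear. Its Jacobians are symmetric, with eigenvalues $1-\sigma/(1+t)$ for $|t|<\ell$. By Lemma 2.3 it is a contraction. So the run is bounded, and Lemma 2.4(ii) applies.

(ii) and (iii). We proceed in three steps.

*Step 1: the simulation.* Fix $\varrho\in(0,1]$, to be chosen in Step 3. Start the clock block at $\varrho$ times the solution in Lemma 3.2(iii). Start the data block according to (9) and (11), with

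$$\xi_0=\frac{\eta\varrho r}{b+|c|}\cdot\frac{(u^{(0)},0)}{n+1},$$

where $u^{(0)}$ is the initial configuration on input $n$. Set the last coordinates of $x^0$ and $y^0$ to zero, and define $\lambda^0$ by (5). Since $\Pi_0$ is linear, this point has the form $w'+w''/(n+1)$.

The projections $\Pi_k$ do not increase norms, and $\|u^{(0)}\|\le n+1$. Therefore

$$\|b\xi_{k+1}-c\xi_k\|\le\eta\varrho r^{k+1}.$$

Put $k_0=8\operatorname{time}(n)-1$. By induction, using Lemmas 3.1–3.3,

$$x^k=\big(\varrho r^ke_k,\ \xi_{k+1}-a\xi_k,\ 0\big)\qquad\text{for }k<k_0.$$

Indeed, the only additional constraint is $\tau\ge|z_{\rm h}|$ at the indices $k=8i-1$. At those indices $z_{\rm h}=0$ as long as $i<\operatorname{time}(n)$. This proves (iii). It also shows that the limit is $0$ when $\operatorname{time}(n)=\infty$.

*Step 2: the escape.* Suppose $k_0<\infty$. Lemma 3.3 still applies to the computation of $x^{k_0}$. The pair $(z_{\rm h},\tau)$ minimizes

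$$\frac{z_{\rm h}^2}{2t}+\frac{\tau^2}2-s_{\rm h}z_{\rm h}\qquad\text{subject to }|z_{\rm h}|\le\tau,$$

where $t>0$ and $s_{\rm h}\ne0$. Hence $\tau^{k_0}=t|s_{\rm h}|/(1+t)>0$.

The function $f$ is nonincreasing in $\tau$ up to $\tau=1$. So, if $s_\tau^k$ denotes the last coordinate of $s^k$,

$$\tau^{k+1}\ge\min\{1,s^k_\tau\}\qquad\text{for all }k. \tag{15}$$

Define $m_0=0$ and $m_{k+1}=am_k+\tau^k$. This sequence is bounded, and (9) gives $s_\tau^k=bm_{k+1}-cm_k$.

The polynomial $\zeta^2-(a+b)\zeta+c$ takes the value $(1-a)\kappa<0$ at $1$. It therefore has real roots $\Lambda'<1<\Lambda$. Put $U_k=m_{k+1}-\Lambda'm_k$. Then $U_{k_0}=\tau^{k_0}>0$, and (15) gives $U_{k+1}\ge\Lambda U_k$ whenever $\tau^{k+1}<1$. Since $\{U_k\}$ is bounded, $\tau^{k_1}=1$ for some $k_1>k_0$.

*Step 3: no return.* Suppose that this run nevertheless converges to $0$. Since $f$ is continuous on its domain, $\mathcal F_k\to0$. Lemma 2.4(i) then gives

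$$\delta\big(\|\Delta y^k\|^2+\|\Delta\lambda^k\|^2\big)\le\mathcal F_1\qquad(k\ge2).$$

As $\varrho\to0$, we have $\mathcal F_1\to0$ uniformly in $n$, because $w^0,w^1=O(\varrho)$. Also $\sigma(x^k-y^k)=-\Delta\lambda^k-\alpha\Delta y^k$. We fix $\varrho$, independently of $n$, so small that the last display implies $(\theta-\kappa)\|x^k-y^k\|\le|\kappa|$.

If $k\ge2$ and $\tau^k=1$, equation (6) now gives

$$s^k_\tau\ge1-\kappa-(\theta-\kappa)\|x^k-y^k\|\ge1.$$

By (15), $\tau^{k+1}=1$. Thus $\tau^k=1$ for all $k\ge k_1$, a contradiction. The limit is therefore $w^*$. ∎

**Corollary 3.5.** *For the problem and starting points of Theorem 3.4:*

*(i) no algorithm, given $n$, approximates $x^\infty$ with error less than $1/2$;*

*(ii) no algorithm, given $n$, returns rational $M$ and $q$ satisfying (3);*

*(iii) for every computable $\Phi:\mathbb N\to\mathbb N$, there are infinitely many $n$ for which the run converges to $w^*$ but $\|x^k-x^*\|\ge1$ for all $k\le\Phi(n)$.*

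*Proof.* An approximation as in (i) would decide halting. Constants as in (ii) would give such an approximation, by computing enough iterates exactly. If (iii) failed, then $8\operatorname{time}(n)-1\le\Phi(n)$ for all but finitely many halting inputs. Halting would again be decidable. ∎

**Remark 3.6.** For the classical ADMM the theorem applies to every admissible algebraic penalty, however large. The result concerns exact arithmetic and particular starting points. It makes no claim about random initialization.

## 4. The computable linear convergence of the symmetric ADMM

In this section $\alpha\le-\ell$ and $\theta\le1$. Hence $\rho\ge0$ and

$$\operatorname{Lip}\nabla g<\ell\le-\alpha<\theta.$$

We have $\operatorname{Prox}_f=\nabla\phi$, where $\phi=(f+\frac12\|\cdot\|^2)^*$ is a convex $C^1$ PLQ function. Equations (6)–(8), with $\nabla\phi$ in place of $\operatorname{Prox}_f$, define a continuous piecewise affine map $T$ on the pairs $u=(x,y)$.

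For the next two lemmas, **assume that $\phi$ and $g$ are homogeneous.** Then $T(tu)=tT(u)$ for $t>0$. If $\{u^k\}$ is an orbit of $T$, then $\{u^k/r^k\}$ is an orbit of $T/r$. We shall find a Lyapunov function for $T/r$ for every $r>0$.

The function $g_1=\frac\theta2\|\cdot\|^2-g$ is strongly convex, and $\operatorname{Lip}\nabla g_1<\theta-\alpha<1+\theta$. Therefore

$$\psi=\frac{\sigma}{(1+\alpha)^2}\Big((\theta-\alpha)g_1^*-\tfrac12\|\cdot\|^2\Big),\qquad\chi=\frac{1}{1+\alpha}\Big((1+\theta)g_1^*-\tfrac12\|\cdot\|^2\Big)$$

are homogeneous and strongly convex, with Lipschitz gradients. The same is true of the conjugate $\psi^*$.

Put $p=\nabla g_1(y)=\theta y-\nabla g(y)$, which is a bi-Lipschitz function of $y$. Then

$$\nabla\psi(p)=\frac{\sigma(\nabla g(y)-\alpha y)}{(1+\alpha)^2},\qquad\nabla\chi(p)=\frac{y+\nabla g(y)}{1+\alpha}.$$

Put $z=x-\nabla\chi(p)$. Substituting in (6)–(8), one step of $T/r$ reads

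$$s=p+(1-\theta)x,\qquad rx^+=\nabla\phi(s),\qquad rz^+=\rho z-\nabla\psi(p),\qquad x^+=z^++\nabla\chi(p^+). \tag{16}$$

Define

$$E_r=\frac{1-\theta}2\|x\|^2+\chi(p)+\langle z,p\rangle+\Psi_r(z)-\frac1r\phi\big(p+(1-\theta)x\big),\qquad\Psi_r(z)=\frac{\psi^*((\rho-r)z)}{r-\rho},$$

with $\Psi_\rho=0$. Since $|\Psi_r(z)|\le C|r-\rho|\,\|z\|^2$, the value $E_r(u)$ is jointly continuous in $r>0$ and $u$.

**Lemma 4.1.** *Let $\mu_0>0$ be a modulus of strong convexity of $\chi$. For $r>0$ and $u^+=T(u)/r$:*

*(i) $E_r(u^+)\le E_r(u)-\frac{1-\theta}2\|x^+-x\|^2-\frac{\mu_0}2\|p^+-p\|^2$;*

*(ii) $E_r(u)\le C_r\|u^+-u\|^2$, with $C_r$ independent of $u$.*

*Proof.* (i) Let $\Delta$ denote the increment in one step. We first show that

$$\Delta\Psi_r\le-\langle p,\Delta z\rangle. \tag{17}$$

If $r=\rho$, the right side is $\langle p,\nabla\psi(p)\rangle/r\ge0$, and (17) holds. Otherwise consider the convex function

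$$j(t)=\psi^*\big((\rho-r)(z+t\Delta z)\big).$$

At $t_0=r/(r-\rho)$, the argument of $\psi^*$ is $\rho z-rz^+=\nabla\psi(p)$. So $j'(t_0)=(\rho-r)\langle p,\Delta z\rangle$. If $r>\rho$, then $t_0\ge1$ and $j(1)-j(0)\le j'(t_0)$. If $r<\rho$, then $t_0<0$ and $j(1)-j(0)\ge j'(t_0)$. Dividing by $r-\rho$ gives (17) in both cases.

By (16) and convexity, the remaining terms satisfy

$$\begin{aligned}
\Delta\big(\tfrac{1-\theta}2\|x\|^2\big)&=(1-\theta)\langle x^+,\Delta x\rangle-\tfrac{1-\theta}2\|\Delta x\|^2,\\
\Delta\chi&\le\langle x^+-z^+,\Delta p\rangle-\tfrac{\mu_0}2\|\Delta p\|^2,\\
\Delta\langle z,p\rangle&=\langle z^+,\Delta p\rangle+\langle p,\Delta z\rangle,\\
-\tfrac1r\Delta\phi&\le-\langle x^+,\Delta p+(1-\theta)\Delta x\rangle.
\end{aligned}$$

Adding these relations to (17) proves (i).

(ii) Regard $E_r$ as a function of three independent variables $(x,p,z)$. It is homogeneous, and its gradient

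$$\Big((1-\theta)\big(x-\tfrac1r\nabla\phi(s)\big),\ \ \nabla\chi(p)+z-\tfrac1r\nabla\phi(s),\ \ p-\nabla\psi^*((\rho-r)z)\Big)$$

is Lipschitz. By (16), the gradient vanishes at every fixed point of $T/r$. By Euler's identity, so does $E_r$. Since $(x,p,z)$ is a Lipschitz function of $u$,

$$E_r(u)\le C\operatorname{dist}^2\big(u,\operatorname{Fix}(T/r)\big).$$

The space is a union of finitely many polyhedral cones on each of which $T$ is linear. Each cone contains the fixed point $0$. Hoffman's error bound on each cone gives $\operatorname{dist}(u,\operatorname{Fix}(T/r))\le C\|u^+-u\|$, and (ii) follows. ∎

**Lemma 4.2.** *Let $\{u^k\}$ be an orbit of $T$, and let $r=\limsup_k\|u^k\|^{1/k}$. If $r=0$, then $u^k=0$ for all large $k$. If $r>0$, then $u^k/r^k$ converges R-linearly to some $\bar u\ne0$ with $T(\bar u)=r\bar u$.*

*Proof.* For $r'>r$, the sequence $\tilde u^k=u^k/(r')^k$ tends to zero. Summing Lemma 4.1(i) gives

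$$\sum_{j>k}\Big((1-\theta)\|\Delta\tilde x^j\|^2+\mu_0\|\Delta\tilde p^j\|^2\Big)\le2E_{r'}(\tilde u^k). \tag{18}$$

Suppose $r=0$. By (18) and homogeneity, $E_{r'}(u^k)\ge0$ for all $r'>0$. As $r'\downarrow0$, every term of $E_{r'}(u^k)$ except $-\phi(s^k)/r'$ stays bounded. Since $\phi\ge0$, we get $\phi(s^k)=0$. Hence $x^{k+1}=\nabla\phi(s^k)=0$ for all $k$. For $k\ge1$, equation (7) then yields

$$(1+\ell)\|y^{k+1}\|\ge(1-\sigma-\operatorname{Lip}\nabla g)\|y^k\|.$$

The coefficient on the right is positive, because $1-\sigma\ge-\alpha$. So $r=0$ forces $y^k=0$ for all $k\ge1$.

Suppose $r>0$. Letting $r'\downarrow r$ in each finite partial sum shows that (18) also holds for $r'=r$. With $\tilde u^k=u^k/r^k$, Lemma 4.1(ii) then gives

$$\sum_{j\ge k+2}\|\Delta\tilde u^j\|^2\le C\|\Delta\tilde u^{k+1}\|^2.$$

For $\theta<1$ this is immediate. For $\theta=1$ we have $\rho=0$, and we also use the bound $\|\Delta\tilde x^j\|\le C(\|\Delta\tilde p^j\|+\|\Delta\tilde p^{j-1}\|)$, which follows from (16).

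The tails $R_k=\sum_{j>k}\|\Delta\tilde u^j\|^2$ are thus finite and satisfy $R_{k+1}\le C(R_k-R_{k+1})$. So they decay geometrically, and $\tilde u^k$ converges R-linearly to a fixed point $\bar u$ of $T/r$. If $\bar u$ were zero, then $\limsup_k\|u^k\|^{1/k}$ would be less than $r$. ∎

We now drop the homogeneity assumption.

**Theorem 4.3.** *Let Assumption 2.2 hold, with $\alpha\le-L/\beta$ and $\theta\le1$. For every bounded run on a problem in $\mathcal P_L$, there are integers $K,J\ge0$, numbers $1>r_1>\dots>r_J>0$ and nonzero vectors $\bar w_i$ such that*

$$w^k=w^\infty+\sum_{i=1}^Jr_i^k\,\bar w_i\qquad\text{for all }k\ge K. \tag{19}$$

*In particular, either the run is eventually constant, or $\|w^{k+1}-w^\infty\|/\|w^k-w^\infty\|\to r_1$.*

*Proof.* Let $\varphi$ be a $C^1$ PLQ function and $\bar v$ a point. Near $v=0$, the function

$$\varphi(\bar v+v)-\varphi(\bar v)-\langle\nabla\varphi(\bar v),v\rangle$$

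agrees with a homogeneous $C^1$ PLQ function $\varphi_{\bar v}$. This function inherits convexity and any Lipschitz bound on the gradient. The Hessians of its pieces are among those of $\varphi$.

By Lemma 2.4, the run converges R-linearly. Subtracting the limit in (6)–(8) shows that $u^k-u^\infty$ is, for large $k$, an orbit for the homogeneous pair $(\phi_{s^\infty},g_{y^\infty})$. By Lemma 4.2, either it is eventually zero, or it equals $r_1^k\bar u_1+\hat u^k$ with $r_1<1$ and $\limsup_k\|\hat u^k\|^{1/k}<r_1$.

For homogeneous $\varphi$ and $v_k=o(r^k)$, we have

$$\nabla\varphi(r^k\bar v+v_k)=r^k\nabla\varphi(\bar v)+\nabla\varphi_{\bar v}(v_k)\qquad\text{for large }k.$$

The sequence $r_1^k\bar u_1$ is itself an orbit. Subtracting it in (6)–(8) therefore shows that $\hat u^k$ is eventually an orbit for another homogeneous pair satisfying the same hypotheses. We may repeat the argument, obtaining $r_1>r_2>\cdots$.

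Each $r_i$ is an eigenvalue of a linear map obtained from (6)–(8) by replacing $\nabla\phi$ and $\nabla g$ with Hessians of pieces of the original functions. There are finitely many such maps. So the process stops, with a remainder that is eventually zero. This proves (19) for $(x^k,y^k)$.

Along a sequence of this form, every affine function has eventually constant sign. Thus $y^k$ eventually stays in one piece of $\nabla g$, and (5) gives the expansion of $\lambda^k$. ∎

Combining the two sections gives the exact range.

**Theorem 4.4.** *Let $\alpha,\theta,\beta,L$ be algebraic and satisfy Assumption 2.2. Take as input an algebraic problem in $\mathcal P_L$ and an algebraic starting point whose run is bounded. The following are equivalent.*

*(a) $\alpha\le-L/\beta$ and $\theta\le1$.*

*(b) Some algorithm returns rational $M$ and $q$ satisfying (3) for every input.*

*(c) Some algorithm approximates $w^\infty$ to any prescribed accuracy for every input.*

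*Under (a), the whole expansion (19), including a valid $K$, can be computed exactly.*

*Proof.* Clearly (b) implies (c). By Corollary 3.5, (c) implies (a).

Assume (a). The $r_i$ in (19) are eigenvalues of algebraic matrices. The vectors $w^\infty$ and $\bar w_i$ solve a Vandermonde system whose right side consists of algebraic iterates. So the expansion is algebraic.

Compute a piecewise affine description of the map $w^k\mapsto w^{k+1}$, and enumerate all algebraic candidates for (19). Each candidate can be tested as follows.

Along a candidate sequence, an affine function is a finite sum of exponentials with distinct positive bases. Either it vanishes identically, or its leading term dominates beyond a computable index. Hence we can compute $K'\ge K$ and a piece of the map that contains the candidate sequence for all $k\ge K'$.

On that piece, the recurrence for $k\ge K'$ is an identity between exponential sums, which we check by comparing coefficients. For $K\le k\le K'$ we compare the candidate with the actual iterates.

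A candidate passes these tests exactly when it is correct. By Theorem 4.3, the search ends.

Finally, choose a rational $q\in(r_1,1)$, or $q=1/2$ if $J=0$. Any rational $M$ exceeding $\sum_i\|\bar w_i\|$ and $\max_{k\le K}q^{-k}\|w^k-w^\infty\|$ satisfies (3). This proves (b). ∎

## 5. Conclusions

For algebraic piecewise linear-quadratic problems with $f$ convex and $\operatorname{Lip}\nabla g<L$, and for algebraic parameters satisfying Assumption 2.2, the R-linear convergence theorem of [11] has computable constants exactly when $\alpha\le-L/\beta$ and $\theta\le1$. In that range, bounded runs have a finite geometric expansion, so the iterates themselves terminate or converge Q-linearly. We give no bound on the cost of computing this expansion.

Outside that range, even a compact domain, an error bound and only two KKT points do not yield a computable bound on the time needed to approach the limit. This covers the classical ADMM and every admissible $\theta>1$.
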